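# Generalization Error in Distributed Linear Regression: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the unknowns of a linear regression problem are divided among the nodes of a network, the error on unseen data depends on the sizes of the parts. Hellkvist, Özçelikkale and Ahlén quantified this dependence by a high-probability bound on the iteration matrix of the algorithm CoCoA. Their proof imports a sharp estimate for Gaussian singular values, which rests on Gaussian comparison theorems and concentration of measure. We give a short, self-contained proof of their theorem, with the same constants and the same success probability, that uses neither tool. A single induction, based on the Schur complement, controls the largest and the smallest singular value together. The bound for correlated Gaussian regressors also follows, with an explicit constant.

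**Index Terms**—Distributed estimation, generalization error, random matrices, extreme singular values.

## I. Introduction

A model with many parameters can be trained over a network by making each node responsible for one block of parameters. CoCoA [2] is a standard algorithm of this kind. In linear regression, the choice of blocks can change its generalization error by orders of magnitude while the training error stays negligible. This effect has been described in expectation [3], with high probability [1], and for sequences of tasks [4].

Our subject is the main theorem of Hellkvist, Özçelikkale and Ahlén [1, Thm. 1], which bounds the norm of the iteration matrix under isotropic Gaussian regressors. Its proof first reduces the problem to the extreme singular values of the local data matrices. It then quotes, through [6], the inequality of Davidson and Szarek [5, Thm. II.13]. That inequality carries the difficulty, and its lower bound is in fact implied by the theorem (Remark 1).

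There are three main approaches to such estimates for an $m\times r$ matrix with $m\ge r$. The proof in [5] combines Gaussian comparison inequalities, including Gordon's min-max theorem [7], with Gaussian concentration and a comparison of the means of two chi variables. A compact version with full proofs is given in [8, Sec. 4], but it has $\sqrt{m-1}$ in place of $\sqrt m$ in the lower threshold. The barrier method [9], [10] tracks the trace of a resolvent as rows are added. Webb and Lynch-Davies [11] recently used it to obtain sharp leading terms for sub-gaussian rows. Their explicit constants are computer-assisted, and their lower threshold is weaker than the one needed here.

The third approach is the closest to ours. Edelman [12] and Chen and Dongarra [13] start from the Wishart density and write the density of an extreme eigenvalue in terms of a determinant of smaller order. They estimate this determinant factor by factor, which does not reach the thresholds $\sqrt m\pm\sqrt r$. If the positivity constraint on the matrix is ignored, the expected determinant is a Laguerre polynomial. This leads to approximations of the tail [14].

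In this article, we keep the constraint and bound the logarithmic derivative of the density, so that no normalizing constant is needed. The key observation is that two identities for Laguerre polynomials survive the constraint as inequalities, both in the useful direction. We combine them by a ratio induction of the kind classically used to locate zeros of polynomials, as in Heilmann and Lieb [15]. The Davidson–Szarek inequality follows with its exact constants. The inequality, the density formula and the reduction to local singular values are due to the works above. Our contribution is this derivation, which to our knowledge is new.

Section II fixes the setting. Sections III and IV state the results for isotropic and correlated Gaussian regressors. Section V compares the proofs, and Section VI concludes. The complete proof of the main theorem is in Sections VII-A to VII-C.

**Notation:** We write $A^+$ for the pseudoinverse, $\|\cdot\|$ for the Euclidean and spectral norms, and $(a)_+=\max\{a,0\}$. The largest and smallest of the $\min\{n,p\}$ singular values of an $n\times p$ matrix are $\sigma_{\max}$ and $\sigma_{\min}$. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. For a symmetric matrix $M$ with eigenvalues $\mu_i$, we put $\det_+M=\prod_i(\mu_i)_+$. This equals $\det M$ if $M\succ0$ and is zero otherwise. The empty matrix has determinant one and trace zero.

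## II. Problem Statement

Let $y=Ax$, where $A\in\mathbb R^{n\times p}$ has i.i.d. zero-mean rows with covariance $\Sigma$. Write $A=[A_1,\dots,A_K]$, where node $k$ holds $A_k\in\mathbb R^{n\times p_k}$ and estimates the corresponding block of $x$. In the unregularized setting of [1], CoCoA starts at $\hat x^0=0$ and performs the updates
$$
\hat x_k^{t+1}=\hat x_k^t+\tfrac1K A_k^+(y-A\hat x^t).
$$
Thus $x-\hat x^t=B^tx$, where
$$
B=I_p-\frac1K\begin{bmatrix}A_1^+\\ \vdots\\ A_K^+\end{bmatrix}A. \tag{1}
$$
The generalization error $\kappa(\hat x)=(x-\hat x)^{\mathrm T}\Sigma(x-\hat x)$ therefore satisfies
$$
\kappa(\hat x^t)\le\|\Sigma\|\,\|B\|^{2t}\|x\|^2. \tag{2}
$$
The task is to bound $\|B\|$ with high probability.

## III. Isotropic Gaussian Regressors

We first state the Davidson–Szarek inequality, which we prove from scratch.

**Lemma 1.** *Let $G$ be an $m\times r$ standard Gaussian matrix with $m\ge r\ge1$, and let $q\ge0$. Each of the events*
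$$
\sigma_{\max}(G)>\sqrt m+\sqrt r+q,\qquad \sigma_{\min}(G)<\sqrt m-\sqrt r-q
$$
*has probability at most $e^{-q^2/2}$.*

Proof: See Section VII-B.

The main theorem reads as follows.

**Theorem 1** ([1, Thm. 1]). *Let $A$ be standard Gaussian and let $B$ be given by (1). Put $r_{\min,k}=\min\{p_k,n\}$ and $r_{\max,k}=\max\{p_k,n\}$. For each $k$, choose $0\le q_k<\sqrt{r_{\max,k}}-\sqrt{r_{\min,k}}$, and set*
$$
\bar\gamma_{k,i}=\frac{(\sqrt{r_{\max,k}}+\sqrt{r_{\min,k}}+q_k)^2}{(\sqrt{r_{\max,i}}-\sqrt{r_{\min,i}}-q_i)^2}.
$$
*With probability at least $\rho_G=\prod_{k=1}^K(1-2e^{-q_k^2/2})_+$,*
$$
\|B\|\le\beta_G:=1+\frac1K\sqrt{K+\sum_{k=1}^K\sum_{i\ne k}\bar\gamma_{k,i}}. \tag{3}
$$

Proof: See Section VII-C. The proof also shows that the term $K$ under the root can be dropped.

By (2), on the same event $\kappa(\hat x^t)\le\beta_G^{2t}\|x\|^2$ for every $t$.

**Remark 1.** *Any proof of Theorem 1 also proves the lower threshold of Lemma 1, with failure probability $2e^{-q^2/2}$.*

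To see this, take $K=2$, fix $n<p_1$ and $q_1$, and let $p_2\to\infty$ with $q_2=p_2^{1/4}$. By (1), $2\|B\|\ge\|A_1^+A_2\|$. The law of large numbers gives $A_2A_2^{\mathrm T}/p_2\to I_n$, so $\|A_1^+A_2\|/\sqrt{p_2}\to1/\sigma_{\min}(A_1)$ in probability. Also, $2\beta_G/\sqrt{p_2}\to1/(\sqrt{p_1}-\sqrt n-q_1)$. In the limit, (3) gives $\sigma_{\min}(A_1)\ge\sqrt{p_1}-\sqrt n-q_1$ with probability at least $1-2e^{-q_1^2/2}$.

## IV. Correlated Gaussian Regressors

In [1], the correlated case relies on an additional covariance estimation theorem, with an unspecified constant $C$. Lemma 1 alone is enough, and it gives $C=3/2$.

**Theorem 2** ([1, Thm. 2], with $C=3/2$). *Let the rows of $A$ be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $\Sigma_k$ be the covariance of a row of $A_k$, and let $\mathcal K=\{k:n<p_k\}$. For $q_k,\bar q_k\ge0$, put*
$$
\ell_k=4\sigma_{\max}(\Sigma_k)\Big(\sqrt{n(p_k+q_k)}+p_k+q_k\Big),
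$$
$$
\eta_k=\begin{cases}(n\sigma_{\min}(\Sigma_k)-\ell_k)_+,&k\notin\mathcal K,\\ \sigma_{\min}(\Sigma_k)(\sqrt{p_k}-\sqrt n-\bar q_k)_+^2,&k\in\mathcal K.\end{cases}
$$
*With probability at least $1-\sum_{k=1}^K2e^{-q_k}-\sum_{k\in\mathcal K}2e^{-\bar q_k^2/2}$,*
$$
\|B\|\le1+\frac1K\sqrt{K+\sum_{k=1}^K\sum_{i\ne k}\frac{n\sigma_{\max}(\Sigma_k)+\ell_k}{\eta_i}},
$$
*where a fraction with denominator zero is read as $+\infty$.*

Proof: See Section VII-D.

## V. Discussions

When its citations are unfolded, the earlier proof of Theorem 1 uses four results:

1. a norm inequality for partitioned positive semi-definite matrices [16, Prop. 8.3];
2. comparison theorems for the maximum and the min-max of Gaussian processes;
3. concentration of Lipschitz functions of a Gaussian vector, with the optimal constant;
4. the inequality $\mathbb E\chi_m-\mathbb E\chi_r\ge\sqrt m-\sqrt r$ for $m\ge r$.

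The present proof uses none of them. The first is replaced by Cauchy–Schwarz. The other three are replaced by a change of variables and an induction whose only Gaussian computation is $\mathbb E[g^{\mathrm T}Qg]=\operatorname{tr}Q$. No nets, interpolation or exponential moments are involved, and the two ends of the spectrum differ only by a sign.

The induction also explains the thresholds. It closes when the coefficient $\pm(s^2-m+j)$ in (10) is at least $2s\sqrt j$. Equality holds at $s=\sqrt m\pm\sqrt j$.

The change of variables uses the Gaussian density. We therefore make no claim about the sub-gaussian extensions [1, Thms. 3 and 4].

## VI. Conclusions

We have proved the main theorem of [1] at full strength, including the singular value estimate on which it depends. The estimate comes from one property: beyond either threshold, the density of the extreme singular value decays at least as fast as a standard Gaussian density. The same estimate gives the bound for correlated Gaussian regressors.

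## VII. Appendix

### A. Preliminaries

We use two textbook identities.

**(a)** If $N$ is symmetric and invertible, then
$$
\det\nolimits_+\begin{bmatrix}N&b\\ b^{\mathrm T}&c\end{bmatrix}=(\det\nolimits_+N)\,(c-b^{\mathrm T}N^{-1}b)_+ .
$$

**(b)** For $m\ge r$, the unordered singular values of an $m\times r$ standard Gaussian matrix have a density on $(0,\infty)^r$ proportional to
$$
\prod_{i=1}^r s_i^{m-r}e^{-s_i^2/2}\prod_{i<j}|s_i^2-s_j^2|. \tag{4}
$$

*1) Proof of Property (a):* The matrix is congruent to $\operatorname{diag}(N,\,c-b^{\mathrm T}N^{-1}b)$ by a unit triangular matrix. Such a congruence preserves both the determinant and positive definiteness.

*2) Proof of Property (b):* This is the Wishart eigenvalue density [17, Sec. 3.2], written in terms of singular values. We recall the computation. Let $G=U\Lambda V^{\mathrm T}$ be a thin singular value decomposition, and complete $U$ to an orthogonal matrix $[U,U_\perp]$. With the skew-symmetric matrices $\Omega=U^{\mathrm T}dU$ and $\Xi=V^{\mathrm T}dV$,
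$$
U^{\mathrm T}dG\,V=d\Lambda+\Omega\Lambda-\Lambda\Xi,\qquad U_\perp^{\mathrm T}dG\,V=(U_\perp^{\mathrm T}dU)\Lambda .
$$
For $i<j$, the entries $(i,j)$ and $(j,i)$ of the first matrix are $s_j\Omega_{ij}-s_i\Xi_{ij}$ and $s_j\Xi_{ij}-s_i\Omega_{ij}$. They contribute $|s_i^2-s_j^2|$ to the Jacobian. Column $i$ of the second matrix contributes $s_i^{m-r}$. The Gaussian density supplies $\prod_ie^{-s_i^2/2}$, and integrating out $U$ and $V$ gives a constant.

### B. Proof of Lemma 1

For the upper tail, take $\varepsilon=1$ and $\sigma=\sigma_{\max}(G)$. For the lower tail, take $\varepsilon=-1$ and $\sigma=\sigma_{\min}(G)$. In both cases we must show that $\xi=\varepsilon(\sigma-\sqrt m)-\sqrt r$ satisfies $\mathbb P(\xi>q)\le e^{-q^2/2}$.

*1) The density of $\sigma$:* For $0\le j<r$, let $H_j$ be an $(m-1)\times j$ standard Gaussian matrix. For $s>0$, define
$$
M_j=\varepsilon(s^2I_j-H_j^{\mathrm T}H_j),\qquad D_j=\mathbb E[\det\nolimits_+M_j],\qquad T_j=\mathbb E[(\det\nolimits_+M_j)\operatorname{tr}M_j^{-1}].
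$$
In particular, $D_0=1$ and $T_0=0$. For each $s$, the matrix $M_j$ is almost surely invertible. All expectations below are finite, because $\det M_j$ and the entries of $(\det M_j)M_j^{-1}$ are polynomials in $H_j$. As a function of $s$, $\det_+M_j$ is Lipschitz on bounded intervals with an integrable constant. Dominated convergence therefore gives
$$
D_j'(s)=2\varepsilon s\,T_j(s). \tag{5}
$$

Now put $s_r=s$ in (4), and integrate over those $s_1,\dots,s_{r-1}$ for which $s$ is the extreme value in question. This restriction turns $\prod_{i<r}|s^2-s_i^2|$ into $\prod_{i<r}(\varepsilon(s^2-s_i^2))_+$. The factors that do not involve $s$ form the density (4) for $H_{r-1}$, since $(m-1)-(r-1)=m-r$. By symmetry, $\sigma$ has the density
$$
f(s)=c\,s^{m-r}e^{-s^2/2}D_{r-1}(s),\qquad s>0, \tag{6}
$$
for some constant $c>0$. We set $f(s)=0$ for $s\le0$.

*2) The induction:* Fix $u\ge0$ such that $s=\sqrt m+\varepsilon(\sqrt r+u)$ is positive. For $0\le j\le r$,
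$$
\varepsilon(s^2-m+j)-2s\sqrt j=(u+\sqrt r-\sqrt j)(s+\sqrt m-\varepsilon\sqrt j)\ge us. \tag{7}
$$
We claim that
$$
sT_j\le\sqrt j\,D_j,\qquad 0\le j<r. \tag{8}
$$
This is clear for $j=0$, so let $j\ge1$.

The quantity $(\det M_j)\operatorname{tr}M_j^{-1}$ is the sum of the determinants of the $j$ principal submatrices of order $j-1$. Each of these submatrices has the law of $M_{j-1}$, and each is positive definite whenever $M_j$ is. Hence
$$
T_j\le jD_{j-1}. \tag{9}
$$

Next, write $H_j=[H_{j-1},g]$. By Property (a), $\det_+M_j\ge(\det_+M_{j-1})\,S$, where
$$
S=\varepsilon(s^2-\|g\|^2)-g^{\mathrm T}H_{j-1}M_{j-1}^{-1}H_{j-1}^{\mathrm T}g .
$$
Averaging over $g$ and using $H_{j-1}^{\mathrm T}H_{j-1}=s^2I_{j-1}-\varepsilon M_{j-1}$, we find
$$
\mathbb E_g[S]=\varepsilon(s^2-m+1)-s^2\operatorname{tr}M_{j-1}^{-1}+\varepsilon(j-1).
$$
Multiplying by $\det_+M_{j-1}$ and averaging over $H_{j-1}$ gives
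$$
D_j\ge\varepsilon(s^2-m+j)D_{j-1}-s^2T_{j-1}. \tag{10}
$$

Insert (7) and the induction hypothesis into (10), and then use (9):
$$
D_j\ge s\big(2\sqrt j-\sqrt{j-1}\big)D_{j-1}\ge s\sqrt j\,D_{j-1}\ge\frac{sT_j}{\sqrt j}.
$$
This proves (8).

*3) The tail:* For the same $s$, equations (5) and (6), followed by (7) with $j=r$ and (8) with $j=r-1$, give
$$
\begin{aligned}
\varepsilon f'(s)&=c\,s^{m-r}e^{-s^2/2}\Big(2sT_{r-1}-\frac{\varepsilon(s^2-m+r)}{s}D_{r-1}\Big)\\
&\le\big(2\sqrt{r-1}-2\sqrt r-u\big)f(s)\le-uf(s).
\end{aligned}
$$
The density of $\xi$ is $h(u)=f(\sqrt m+\varepsilon(\sqrt r+u))$. For $u\ge0$, we have shown that $h'(u)\le-uh(u)$ as long as the argument of $f$ is positive, and $h$ is zero from then on. Thus $e^{u^2/2}h(u)$ is nonincreasing on $[0,\infty)$. In particular, $h(u+q)\le e^{-q^2/2}h(u)$ for $u\ge0$, and
$$
\mathbb P(\xi>q)=\int_0^\infty h(u+q)\,du\le e^{-q^2/2}\int_0^\infty h(u)\,du\le e^{-q^2/2}.\qquad\square
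$$

### C. Proof of Theorem 1

The diagonal blocks of $B$ are $I_{p_k}-\frac1KA_k^+A_k$. Each $A_k^+A_k$ is an orthogonal projection, so the block-diagonal part of $B$ has norm at most one. The remaining blocks are $-\frac1KA_i^+A_k$ with $i\ne k$. For a unit vector $z$ with blocks $z_k$, Cauchy–Schwarz gives
$$
\sum_i\Big\|\sum_{k\ne i}A_i^+A_kz_k\Big\|^2\le\sum_i\sum_{k\ne i}\|A_i^+\|^2\|A_k\|^2.
$$
Almost surely every $A_i$ has full rank, so $\|A_i^+\|=1/\sigma_{\min}(A_i)$ and
$$
\|B\|\le1+\frac1K\sqrt{\sum_{k=1}^K\sum_{i\ne k}\frac{\sigma_{\max}^2(A_k)}{\sigma_{\min}^2(A_i)}}. \tag{11}
$$

Apply Lemma 1 to $A_k$ or its transpose. With probability at least $(1-2e^{-q_k^2/2})_+$, every singular value of $A_k$ is within $\sqrt{r_{\min,k}}+q_k$ of $\sqrt{r_{\max,k}}$. The matrices $A_k$ are independent, so this holds for all $k$ with probability at least $\rho_G$. On that event, each fraction in (11) is at most $\bar\gamma_{k,i}$, and (3) follows. $\square$

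### D. Proof of Theorem 2

Write $A_k=Z_k\Sigma_k^{1/2}$ with $Z_k$ standard Gaussian. Then
$$
\sigma_{\min}(\Sigma_k)Z_kZ_k^{\mathrm T}\preceq A_kA_k^{\mathrm T}\preceq\sigma_{\max}(\Sigma_k)Z_kZ_k^{\mathrm T}. \tag{12}
$$
Put $d_k=\sqrt{p_k}+\sqrt{2q_k}$. Since $d_k^2\le3(p_k+q_k)$, we have $\sigma_{\max}(\Sigma_k)(2d_k\sqrt n+d_k^2)\le\ell_k$. By Lemma 1 and the union bound, the following inequalities hold together with at least the stated probability:
$$
\begin{aligned}
\sigma_{\max}^2(Z_k)&\le(\sqrt n+d_k)^2&&\text{for all }k,\\
\sigma_{\min}^2(Z_k)&\ge(\sqrt n-d_k)_+^2\ge n-2d_k\sqrt n&&\text{for }k\notin\mathcal K,\\
\sigma_{\min}^2(Z_k)&\ge(\sqrt{p_k}-\sqrt n-\bar q_k)_+^2&&\text{for }k\in\mathcal K.
\end{aligned}
$$
By (12), they imply $\sigma_{\max}^2(A_k)\le n\sigma_{\max}(\Sigma_k)+\ell_k$ and $\sigma_{\min}^2(A_k)\ge\eta_k$ for every $k$. Inequality (11) holds for any full-rank blocks, and substituting these bounds into it completes the proof. $\square$
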